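\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bC{\mathbf C}\def\bE{\mathbf E}\def\bG{\mathbf G}
\def\bH{\mathbf H}\def\bI{\mathbf I}\def\bM{\mathbf M}\def\bP{\mathbf P}\def\bR{\mathbf R}
\def\bS{\mathbf S}\def\bV{\mathbf V}\def\bX{\mathbf X}\def\bY{\mathbf Y}\def\bZ{\mathbf Z}
\def\be{\mathbf e}\def\bff{\mathbf f}\def\bg{\mathbf g}\def\bh{\mathbf h}\def\bmm{\mathbf m}
\def\bu{\mathbf u}\def\bv{\mathbf v}\def\bw{\mathbf w}\def\bx{\mathbf x}\def\by{\mathbf y}
\def\bxi{\boldsymbol\xi}\def\balpha{\boldsymbol\alpha}
\def\RR{\mathbb R}\def\EE{\mathbb E}\def\PP{\mathbb P}
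\def\calA{\mathcal A}\def\calM{\mathcal M}\def\calN{\mathcal N}\def\calQ{\mathcal Q}
\def\eps{\varepsilon}\def\ps{\psi_{\rm s}}\def\pc{\psi_{\rm c}}
\renewcommand{\hat}{\widehat}

\begin{document}
\title{Sup-norm Tensor Denoising without Eigengaps:\\ Minimax Rates and Conditional Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entry-wise denoising bound of Xia and Zhou for low rank tensors requires large eigengaps. We study what can be achieved when this requirement is dropped. Consider a $d\times\cdots\times d$ tensor of fixed order $k$ in i.i.d.\ standard Gaussian noise, whose mode-$j$ matrix of singular vectors has row norms at most $\alpha_j$, where $d^{-1/2}\le\alpha_1\le\dots\le\alpha_k\le1$ are known. We prove that the minimax sup-norm error has order $\min\{\sqrt{\log d},\,(\sqrt d\,\alpha_1+\sqrt{\log d})\,\alpha_2\cdots\alpha_k\}$. If $k\ge3$ and $\alpha_1\ge3\sqrt{(\log d)/d}$, the higher order singular value decomposition (HOSVD) of suitable sub-tensors has error $O\big(\sqrt d\,\alpha_1\alpha_2\prod_{j\ge3}\min\{1,d^{1/4}\alpha_j\}\big)$. In the same range, assuming that tensor PCA of order $2k$ is hard below its conjectured threshold, no polynomial time estimator improves by a power of $d$ on the smaller of this bound and $\sqrt{\log d}$. For third order tensors of rank $r$ and bounded coherence, consistent entry-wise denoising is therefore possible exactly when $r=o(d^{2/3})$. Under the hardness assumption, once $r\ge d^{1/2+\eps}$, no polynomial time estimator beats the raw data by more than a constant factor in the worst case.
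\end{abstract}

\section{Introduction}
Multi-way data are often modelled as a low rank tensor plus noise. The basic tool for removing the noise is the higher order singular value decomposition (HOSVD, see \cite{DDV}), which projects each mode onto the leading singular vectors of the corresponding unfolding. Its accuracy in the Euclidean norm has been studied at length (see \cite{RM}, \cite{ZX} and references therein). Tasks such as exact support recovery need every entry to be accurate, and hence need bounds in the sup-norm.

To fix ideas, take a third order tensor $\bA$ with multilinear ranks $(r,r,r)$, and suppose that we observe
\begin{equation}\label{eq:model}
\bY=\bA+\bZ\in\RR^{d\times d\times d},
\end{equation}
where $\bZ$ has i.i.d.\ $\calN(0,\sigma^2)$ entries. Let $\bA$ have coherence $\mu$, so that the rows of its three matrices of singular vectors have norms at most $\mu\sqrt{r/d}$. \citet[Theorem~3]{XZ} corrected the bias of the empirical singular vectors and obtained an estimator with
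\begin{equation}\label{eq:XZ}
\|\widetilde\bA-\bA\|_{\ell_\infty}=O_p\Big(\sigma r^3\Big(\frac{\widetilde\kappa\sigma}{\bar g}+\frac{\widetilde\kappa^2}{d}\Big)\mu^2\log^{3/2}d\Big).
\end{equation}
Here $\bar g^2$ is the smallest eigengap of the Gram matrices of the unfoldings and $\widetilde\kappa$ is a condition number. Their conditions include $\bar g\ge D\sigma d^{3/4}$ for a large constant $D$. A distinctive feature of (\ref{eq:XZ}) is that the coherence appears squared, although there are three modes. For bounded $r$ and $\widetilde\kappa$, this gives consistency for $\mu$ almost as large as $d^{3/8}$.

Later entry-wise results also assume a strong signal, see \cite{XZZ} and \cite{AZ22,AZ24}. For instance, \citet[Theorem~10]{AZ24} bound the sup-norm error of higher order orthogonal iteration when the singular values are at least of order $\sigma d^{3/4}\sqrt{\log d}$ and $r$ is below about $d^{1/6}$. Weak signals have been considered for matrices. \cite{Zhu} showed that an entry of a bounded rank one matrix cannot be estimated consistently if the factor may be weak, and \cite{YL} gave row-wise lower bounds for eigenspaces below the spectral threshold. The computational lower bounds of \cite{ZX} and \cite{BB} concern detection and Euclidean losses, which do not register a few badly estimated entries.

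In this article, we ask how much of (\ref{eq:XZ}) survives when nothing is assumed about the singular values. Suppose for illustration that $\mu\ge2$ and $36\log d\le\mu^2r\le\sqrt d$. We show that the best worst-case sup-norm error is of order
\begin{equation}\label{eq:two}
\frac{\sigma\mu^3r^{3/2}}{d}\quad\text{among all estimators},\qquad
\frac{\sigma\mu^3r^{3/2}}{d^{3/4}}\quad\text{in polynomial time}.
\end{equation}
The first rate is sharp up to constants. The second is attained by plain HOSVD, with no bias correction and no dependence on the condition number. It is sharp up to a factor $d^\eps$ under the tensor PCA hypothesis of Section~\ref{sec:hyp}. Thus the third power of $\mu$ cannot be avoided. Under the same hypothesis, (\ref{eq:XZ}) fails for every polynomial time estimator as soon as the eigengap condition is relaxed by a power of $d$ (Remark~\ref{rem:XZ}).

Our theorems cover every fixed order, growing ranks, and different coherences in different modes. In this generality the polynomial time rate is a product over modes, in which every mode other than the two most incoherent ones stops helping once its row norms reach $d^{-1/4}$.

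The main work lies in the lower bounds. A large coordinate of a singular vector is side information about that vector, and side information is known to make tensor PCA easier (\cite{RM}). We therefore have to build hard instances that contain it. Two steps accomplish this. First, for a unit vector $\bx\in\RR^n$, the matrix $\bx\bx^\top$ has correlation exactly $n^{-1/2}$ with the identity. Hence tensor PCA of order $2k$ in dimension $\sqrt d$ is a problem of order $k$ in dimension $d$ with side information of size $d^{-1/4}$. The same fact underlies partial trace algorithms (\cite{HSSS}). Second, stronger side information makes the signal easy to detect, so it cannot be hidden in pure noise. We reveal the detectable part by a bounded number of power iterations, using the conditioning technique of \cite{Bol}, and plant the tensor PCA instance in what remains.

Section~\ref{sec:prelim} fixes notation and states the hypothesis. The three main theorems are in Section~\ref{sec:main}. Section~\ref{sec:app} treats growing ranks and the sup-norm estimation of singular vectors. Proofs are given in Section~\ref{sec:proofs} and the Appendix.

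\section{Preliminaries on Tensor, HOSVD and Tensor PCA}\label{sec:prelim}
\subsection{Notations}
From now on, model (\ref{eq:model}) is taken in $(\RR^d)^{\otimes k}$ for a fixed order $k\ge2$, and $\sigma$ is known. Positive constants $c,C,D$ depend only on $k$, and $d$ is sufficiently large. We write $[d]=\{1,\dots,d\}$, $\be_i$ for the canonical basis vectors, and $\bP_Q$ for the orthogonal projector onto a subspace $Q$.

The mode-$j$ unfolding of $\bA$ is $\calM_j(\bA)\in\RR^{d\times d^{k-1}}$, and $\times_j$ is the marginal product. Thus $\bA\times_j\be_i^\top$ is the $i$-th slice in mode $j$. We put $\bA(\bx_1,\dots,\bx_k)=\langle\bA,\bx_1\otimes\cdots\otimes\bx_k\rangle$, and the operator norm $\|\bA\|$ is the maximum of this form over unit vectors. The norms $\|\cdot\|_{\ell_2}$ and $\|\cdot\|_{\ell_\infty}$ are those of the vector of entries. In a tensor product of objects attached to different modes, each factor is placed in its own modes.

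\subsection{HOSVD and Coherence}
Let $U_j$ be the column space of $\calM_j(\bA)$. For $d^{-1/2}\le\alpha_1\le\dots\le\alpha_k\le1$, define
$$
\calA(\balpha)=\Big\{\bA:\ \max_{i\in[d]}\|\bP_{U_j}\be_i\|_{\ell_2}\le\alpha_j\ \text{ for all }j\in[k]\Big\}.
$$
Rank $r$ and coherence $\mu$ correspond to $\alpha_j=\mu\sqrt{r/d}$. Since $\dim U_j=\sum_i\|\bP_{U_j}\be_i\|_{\ell_2}^2$, every $\bA\in\calA(\balpha)$ satisfies
$$
\dim U_j\le r_j:=\lfloor d\alpha_j^2\rfloor .
$$
The singular values are unrestricted. Estimators may depend on $\balpha$ and may be randomized.

The HOSVD estimate with ranks $r_1,\dots,r_s$ of a tensor $\bY$ of order $s$ is $\bY\times_1\hat\bP_1\cdots\times_s\hat\bP_s$, where $\hat\bP_j$ projects onto the top $r_j$ left singular vectors of $\calM_j(\bY)$.

\subsection{The Tensor PCA Hypothesis}\label{sec:hyp}
In tensor PCA of order $p$ (\cite{RM}), one observes $\bG\in(\RR^n)^{\otimes p}$ and tests
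$$
H_0:\ \bG=\bZ\qquad\text{against}\qquad H_1:\ \bG=\gamma\,\bx^{\otimes p}+\bZ\ \text{ for some unit vector }\bx,
$$
where $\bZ$ has i.i.d.\ $\calN(0,1)$ entries. The best known polynomial time tests need $\gamma$ of order $n^{p/4}$. We use the case $p=2k$.

\begin{hypothesis}\label{hyp}
For every $\delta>0$, with $p=2k$ and $\gamma=n^{k/2-\delta}$, no randomized polynomial time test has both error probabilities tending to zero along a subsequence of $n$.
\end{hypothesis}

The type II error is the worst case over $\bx$, so hardness under any prior on $\bx$ implies the hypothesis. Algorithms work with real numbers, can sample Gaussian variables, and may use constants that depend on the dimension. Hypothesis~\ref{hyp} is unproved. It is supported by sum-of-squares lower bounds (\cite{HKP}), low degree lower bounds (\cite{KWB}), and reductions from a variant of hypergraph planted clique (\cite{BB}).

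\section{Main Results}\label{sec:main}
The statistical and the computational rates are governed by
$$
\ps=\big(\sqrt d\,\alpha_1+\sqrt{\log d}\big)\prod_{j=2}^k\alpha_j
\qquad\text{and}\qquad
\pc=\sqrt d\,\alpha_1\alpha_2\prod_{j=3}^k\min\{1,d^{1/4}\alpha_j\}.
$$

\subsection{The Minimax Rate}
\begin{theorem}\label{thm:stat}
Let $k\ge2$ and $\rho=\min\{\sqrt{\log d},\ps\}$. There is an estimator such that
$$
\sup_{\bA\in\calA(\balpha)}\PP\big(\|\hat\bA-\bA\|_{\ell_\infty}>D\sigma\rho\big)\le\frac1d .
$$
Conversely, every estimator satisfies
$$
\sup_{\bA\in\calA(\balpha)}\PP\big(\|\hat\bA-\bA\|_{\ell_\infty}\ge c\sigma\rho\big)\ge\frac12,
$$
even if the supremum is restricted to tensors of rank one.
\end{theorem}

\begin{remark}
The term $\sqrt{\log d}\,\alpha_2\cdots\alpha_k$ remains even when the singular vectors of modes $2,\dots,k$ are known. For $k=3$ it is quadratic in the coherence, like (\ref{eq:XZ}). The term $\sqrt d\,\alpha_1\cdots\alpha_k$ comes from signals of strength $c\sigma\sqrt d$, and it dominates once $d\alpha_1^2\ge\log d$.
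\end{remark}

\subsection{Entry-wise Deviation of HOSVD without Eigengaps}
The estimator in Theorem~\ref{thm:stat} minimizes a tensor operator norm, which is not known to be feasible in polynomial time. For $2\le s\le k$, define instead $\hat\bA^{(s)}$ as follows. Fix the last $k-s$ indices in every possible way, and replace each resulting sub-tensor of $\bY$ by its HOSVD estimate with ranks $r_1,\dots,r_s$. The case $s=k$ is plain HOSVD, and $s=2$ is the truncated SVD of each matrix slice.

\begin{theorem}\label{thm:hosvd}
Suppose that $\alpha_1\ge\sqrt{(\log d)/d}$. For every $\bA\in\calA(\balpha)$ and $2\le s\le k$, with probability at least $1-\frac1d$,
$$
\|\hat\bA^{(s)}-\bA\|_{\ell_\infty}\le D\sigma\prod_{j=1}^s\big(d^{1/4}\alpha_j\big).
$$
The minimum of the right side over $s$ is $D\sigma\pc$.
\end{theorem}

Since $\bY$ itself has error $O_p(\sigma\sqrt{\log d})$, the rate $\sigma\min\{\sqrt{\log d},\pc\}$ is attainable in polynomial time.

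\begin{remark}
A smaller $\alpha_j$ can always be raised to $\sqrt{(\log d)/d}$. For $k=3$ and bounded $r$ and $\mu$, plain HOSVD thus has error $O_p(\sigma d^{-3/4}\log^{3/2}d)$. This is the value of (\ref{eq:XZ}) at the smallest admissible eigengap and bounded $\widetilde\kappa$, and it holds with no eigengap at all.
\end{remark}

\subsection{The Computational Lower Bound}
In the next theorem $\balpha$ may vary with $d$ in any way.

\begin{theorem}\label{thm:comp}
Let $k\ge3$ and $\alpha_1\ge3\sqrt{(\log d)/d}$, and assume Hypothesis~\ref{hyp}. For every $\eps>0$ and every polynomial time estimator,
$$
\sup_{\bA\in\calA(\balpha)}\PP\Big(\|\hat\bA-\bA\|_{\ell_\infty}\ge2^{-k-1}\sigma\min\big\{\sqrt{\log d},\ d^{-\eps}\pc\big\}\Big)\longrightarrow1
$$
as $d\to\infty$. The supremum can be restricted to tensors of rank one. If $\alpha_2\le d^{-1/4}$, it can be further restricted to $\sigma d^{k/4-\eps}\le\|\bA\|\le2\sigma d^{k/4-\eps}$.
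\end{theorem}

\begin{remark}\label{rem:XZ}
Take $k=3$, rank one, $3\sqrt{\log d}\le\mu\le d^{1/4}$ and $\|\bA\|\asymp\sigma d^{3/4-\eps}$. If (\ref{eq:XZ}) extended to this signal strength, the error would be $O_p(\sigma\mu^2d^{-3/4+\eps}\log^{3/2}d)$. Theorem~\ref{thm:comp} forces an error of order $\sigma\mu^3d^{-3/4-\eps}$, which is larger whenever $\mu\ge d^{3\eps}$. At $\mu=d^{1/4}$, the error in polynomial time is at least $c\sigma d^{-\eps}$ at signal strength $\sigma d^{3/4-\eps}$, while (\ref{eq:XZ}) gives $\sigma d^{-1/4}\log^{3/2}d$ at signal strength $D\sigma d^{3/4}$.
\end{remark}

\begin{remark}
In the range of Theorem~\ref{thm:comp}, $\pc/\ps\asymp\prod_{j\ge3}\min\{d^{1/4},1/\alpha_j\}$. This ratio does not involve the two most incoherent modes. Note also that if $\alpha_2\ge d^{-1/4+2\eps}$, the hard tensors in our proof have a fiber of norm at least $\sigma d^{1/4+\eps}$, which a chi-square test detects. The signal is then easy to detect, but its large entry is hard to locate.
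\end{remark}

\section{Applications}\label{sec:app}
\subsection{Incoherent Tensors of Growing Rank}
Truncating the SVD of one unfolding gives a root mean square error $O_p(\sigma\sqrt{r/d})$. An average entry can therefore be recovered efficiently whenever $r=o(d)$. Recovering all entries has different thresholds.

\begin{corollary}\label{cor:rank}
Let $k\ge3$, $\mu\ge2$ and $\mu^2r\le d$. Consider the tensors whose multilinear ranks all equal $r$ and whose coherence is at most $\mu$.
\begin{enumerate}
\item[(i)] Some estimator has sup-norm error $o_p(\sigma)$ uniformly over this class if and only if $\mu^2r=o(d^{1-1/k})$.
\item[(ii)] HOSVD is such an estimator if $\mu^2r=o(d^{1/2})$.
\item[(iii)] Assume Hypothesis~\ref{hyp} and $\mu^2r\ge d^{1/2+\eps}$ for a fixed $\eps>0$. For every polynomial time estimator and all large $d$, there is a tensor in the class on which the error is at least $c\sigma\sqrt{\log d}$ with probability at least $1/2$.
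\end{enumerate}
\end{corollary}

The statistical threshold grows with the order of the tensor. The computational one stays at $d^{1/2}$, which by Theorem~\ref{thm:stat} is the threshold for matrices.

\subsection{Singular Vectors in the Sup-norm}
For a rank one tensor of order three with singular value $\lambda\ge D\sigma d^{3/4}$, \cite{XZ} estimate the singular vectors with sup-norm error $O_p(\sqrt{(\log d)/d})$, whatever their coherence. Our reduction also gives the polynomial time rate below this signal strength.

\begin{theorem}\label{thm:vec}
Let $k\ge3$ and $\bA=\lambda\,\bu_1\otimes\cdots\otimes\bu_k$, with $\lambda>0$ and arbitrary unit vectors $\bu_j$. Put $L(\hat\bu)=\min_\pm\|\hat\bu\pm\bu_1\|_{\ell_\infty}$.
\begin{enumerate}
\item[(i)] There is a polynomial time estimator with $L(\hat\bu)\le D\sigma d^{(k-1)/4}/\lambda$ with probability at least $1-\frac1d$.
\item[(ii)] Assume Hypothesis~\ref{hyp} and $\lambda\le\sigma d^{k/4-\eps}$ for a fixed $\eps>0$. For every polynomial time estimator and all large $d$,
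$$
\sup_{\bu_1,\dots,\bu_k}\PP\Big(L(\hat\bu)\ge\tfrac12\min\big\{1,\ \sigma d^{(k-1)/4-\eps}/\lambda\big\}\Big)\ge\frac13 .
$$
\end{enumerate}
\end{theorem}

The lower bound in (ii) is always at least $d^{-1/4}/2$. Under the hypothesis, the delocalized rate $\sqrt{(\log d)/d}$ is thus out of reach in polynomial time throughout $\lambda\le\sigma d^{k/4-\eps}$.

\section{Proofs}\label{sec:proofs}
By scaling, we take $\sigma=1$. We use the following standard facts; see \cite{TS} for (F1), \cite{Ver} for (F2) and (F3), \cite{Gro} for (F4), and \cite{Tsy} for (F5).
\begin{enumerate}
\item[(F1)] A standard Gaussian tensor in $(\RR^d)^{\otimes s}$, $s\le k$, has operator norm at most $C\sqrt d$ with probability at least $1-e^{-d}$.
\item[(F2)] A standard Gaussian $d\times N$ matrix $\bG$ satisfies $\|\bG\bG^\top-N\bI\|\le C(\sqrt{dN}+d)$ with probability at least $1-e^{-d}$.
\item[(F3)] Let $W\subset\RR^m$ be a random subspace of dimension at most $r$ with a rotation invariant law. For a fixed unit vector $\bx$ and $t\ge1$, $\|\bP_W\bx\|_{\ell_2}\le C\sqrt{(r+t)/m}$ with probability at least $1-e^{-t}$.
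\item[(F4)] If $P$ has a smooth positive density $\ell$ with respect to the standard Gaussian law $P_0$, then ${\rm KL}(P\|P_0)\le\frac12\EE_P\|\nabla\log\ell\|_{\ell_2}^2$.
\item[(F5)] Let $I$ be uniform on $[N]$ and let the data have law $P_I$, where ${\rm KL}(P_i\|P_0)\le K$ for all $i$ and some law $P_0$. Any guess of $I$ is correct with probability at most $(K+\log2)/\log N$.
\end{enumerate}
We also use Gaussian cloning (see \cite{BBH}). Mix an observation with $t-1$ fresh noise tensors through a $t\times t$ orthogonal matrix whose first column is constant. This produces $t$ independent observations, each with the signal divided by $\sqrt t$.

The following gap-free bound is proved in the Appendix.

\begin{lemma}\label{lem:op}
Let $\bA$ have order $s$, $2\le s\le k$, and multilinear ranks at most $r_1,\dots,r_s\in[d]$. The HOSVD estimate of $\bA+\bZ$ with these ranks satisfies $\|\hat\bA-\bA\|\le Cd^{s/4}$ with probability at least $1-Ce^{-d}$.
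\end{lemma}

\subsection{Proof of Theorem~\ref{thm:stat}}
\paragraph{Upper bound.} The estimator $\bY$ attains $C\sqrt{\log d}$, so it suffices to attain $C\ps$. We fit each slice by a short combination of the slices of a pilot estimate, using the minimum distance method of \cite{Yat}.

By cloning, we have independent $\bY'$ and $\bY''$ with mean $\bA$ and noise variance $2$. Let $\bB$ minimize $\|\bY'-\bB\|$ among tensors with multilinear ranks at most $r_1,\dots,r_k$. By (F1), $\|\bB-\bA\|\le2\|\bY'-\bA\|\le C\sqrt d$.

The space $L_j=\{\bB\times_j\bx^\top:\bx\in\RR^d\}$ has dimension at most $r_j$. In the operator norm, its unit sphere has a $\frac12$-net of at most $5^{r_j}$ points. For each point choose a unit rank one tensor at which its norm is attained, and call the resulting set $\calN_j$. The seminorm $|\bX|_j=\max_{\bR\in\calN_j}|\langle\bX,\bR\rangle|$ satisfies $|\bX|_j\le\|\bX\|$ for all $\bX$, and $\|\bX\|\le2|\bX|_j$ for $\bX\in L_j$. Define
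$$
\hat\bx_{j,i}\in\mathop{\rm argmin}_{\|\bx\|_{\ell_2}\le\alpha_j}\big|\bY''\times_j\be_i^\top-\bB\times_j\bx^\top\big|_j,
\qquad
\hat A(i_1,\dots,i_k)=\bB(\hat\bx_{1,i_1},\dots,\hat\bx_{k,i_k}).
$$

The vector $\bx_{j,i}=\bP_{U_j}\be_i$ is feasible, and $\bA\times_j\be_i^\top=\bA\times_j\bx_{j,i}^\top$. The set $\calN_j$ is independent of $\bY''$. By a union bound, with probability at least $1-\frac1d$, the objective at $\bx_{j,i}$ is at most $C\sqrt d\,\alpha_j+C\sqrt{r_j+\log d}$ for all $i$ and $j$. Since $r_j\le d\alpha_j^2$,
$$
\big\|\bB\times_j(\hat\bx_{j,i}-\bx_{j,i})^\top\big\|\le C\big(\sqrt d\,\alpha_j+\sqrt{\log d}\big).
$$
Now $A(i_1,\dots,i_k)=\bA(\bx_{1,i_1},\dots,\bx_{k,i_k})$. Replace $\bA$ by $\bB$, and then each $\bx_{j,i_j}$ by $\hat\bx_{j,i_j}$ in turn. This gives
$$
\|\hat\bA-\bA\|_{\ell_\infty}\le C\sqrt d\prod_{j}\alpha_j+C\sum_j\big(\sqrt d\,\alpha_j+\sqrt{\log d}\big)\prod_{l\ne j}\alpha_l\le C\ps .
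$$

\paragraph{First lower bound.} For $j\ge2$, let $\bu_j$ be a unit vector with first entry $\alpha_j$ and all other entries equal. Then $\|\bu_j\|_{\ell_\infty}=\alpha_j$. Let $\bA=\sqrt{\log d}\ \bxi\otimes\bu_2\otimes\cdots\otimes\bu_k$ with $\bxi$ uniform on $\{\pm1\}^d$. A sufficient statistic is $\sqrt{\log d}\,\bxi+\bg$ with $\bg$ standard Gaussian. Hence $\bxi$ can be recovered with probability at most $\Phi(\sqrt{\log d})^d=o(1)$, where $\Phi$ is the normal distribution function. An error smaller than $\sqrt{\log d}\,\alpha_2\cdots\alpha_k$ would recover it.

It remains to prove the lower bound
\begin{equation}\label{eq:second}
c\min\big\{\sqrt{\log d},\ \sqrt d\,\alpha_1\cdots\alpha_k\big\}.
\end{equation}
We may assume $\alpha_1\ge2/\sqrt d$, since otherwise the first bound is the larger one.

\paragraph{Second lower bound.} Suppose first that $k=2$ or $\alpha_2\ge d^{-1/4}$. Let $N=\lfloor d/2\rfloor$ and
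$$
\beta_1=\min\Big\{\alpha_1,\ \frac{\sqrt{\log d}}{\sqrt d\,\alpha_2\cdots\alpha_k}\Big\},\qquad\beta_j=\alpha_j\quad(j\ge2).
$$
Let $\bxi_1,\dots,\bxi_k\in\RR^d$ have independent random signs in their last $N$ coordinates and zeros elsewhere. For $I\in[N]$ and a constant $0<\kappa\le1/8$, put $\lambda^2=\kappa N$ and
\begin{equation}\label{eq:prior}
\bA=\lambda\,\bu_1\otimes\cdots\otimes\bu_k,\qquad
\bu_j=\beta_j\be_{i_j}+\sqrt{(1-\beta_j^2)/N}\ \bxi_j,
\end{equation}
where $i_1=I$ and $i_2=\dots=i_k=1$. Then $\bA\in\calA(\balpha)$. The next lemma, proved in the Appendix, says that the data enlarge the mean of $\bX=\bu_2\otimes\cdots\otimes\bu_k$ by at most a constant factor.

\begin{lemma}\label{lem:overlap}
If $k=2$ or $\alpha_2\ge d^{-1/4}$, then under (\ref{eq:prior}) with $I$ fixed,
$\EE\big\|\EE[\bX\mid\bY]\big\|_{\ell_2}^2\le C\alpha_2^2\cdots\alpha_k^2$, where $C$ does not depend on $\kappa$.
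\end{lemma}

Let $P_I$ be the law of $\bY$, and let $P_0$ be its law when the term $\beta_1\be_I$ is deleted from $\bu_1$. The mode-$1$ slices other than the $I$-th have the same joint law under both. The $I$-th slice is $\lambda\beta_1\bX$ plus noise under $P_I$, and independent noise under $P_0$. Given the other slices, the gradient of its log likelihood ratio is $\lambda\beta_1\EE[\bX\mid\bY]$. By (F4) and Lemma~\ref{lem:overlap},
$$
{\rm KL}(P_I\|P_0)\le C\kappa\,d\,\beta_1^2\alpha_2^2\cdots\alpha_k^2\le C\kappa\log d .
$$
For small $\kappa$, (F5) shows that a uniform $I$ is guessed wrongly with probability at least $1/2$. For $i\in[N]$ we have $A(i,1,\dots,1)=\lambda\beta_1\cdots\beta_k\mathbf 1(i=I)$. An error smaller than $\lambda\beta_1\cdots\beta_k/2$ would identify $I$, and (\ref{eq:second}) follows.

Finally, let $k\ge3$ and $\alpha_2<d^{-1/4}$. Take $\bA=\bM\otimes\bu_3\otimes\cdots\otimes\bu_k$, with the fixed vectors $\bu_j$ of the first lower bound. Contracting $\bY$ with these vectors gives a sufficient statistic, namely the matrix $\bM$ plus standard noise. Since $\sqrt d\,\alpha_1\alpha_2\le1$, the case $k=2$ gives the lower bound $c\sqrt d\,\alpha_1\alpha_2$ for $\bM$. As $A(\cdot,\cdot,1,\dots,1)=\alpha_3\cdots\alpha_k\bM$, we again obtain (\ref{eq:second}).\qed

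\subsection{Proof of Theorem~\ref{thm:hosvd}}
We use a rotation invariance argument familiar from spiked covariance models (\cite{Paul}). Let $\bB$ be one of the sub-tensors of $\bA$ of order $s$, let $\hat\bB$ be its estimate, and let $\hat U_j$ be the range of $\hat\bP_j$. The mode-$j$ fibers of $\bB$ lie in $U_j$. Those of $\hat\bB-\bB$ therefore lie in $U_j\oplus W_j$, where $W_j=\bP_{U_j^\perp}\hat U_j$. Consequently,
\begin{equation}\label{eq:deloc}
\big|(\hat B-B)(i_1,\dots,i_s)\big|\le\|\hat\bB-\bB\|\prod_{j=1}^s\big\|\bP_{U_j\oplus W_j}\be_{i_j}\big\|_{\ell_2}.
\end{equation}

A rotation of $U_j^\perp$ acting in mode $j$ fixes $\bB$ and preserves the law of the noise. So $W_j$, which has dimension at most $r_j$, has a rotation invariant law in $U_j^\perp$. If $\alpha_j\le1/2$, then $\dim U_j^\perp\ge3d/4$. By (F3), the $j$-th factor in (\ref{eq:deloc}) is then at most $\alpha_j+C\sqrt{(r_j+\log d)/d}\le C\alpha_j$ with probability at least $1-d^{-k-2}$. If $\alpha_j>1/2$, the factor is at most $1\le2\alpha_j$. Lemma~\ref{lem:op} and a union bound over all entries give the stated inequality. The minimum over $s$ equals $D\pc$ because the $\alpha_j$ are nondecreasing.\qed

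\subsection{Proof of Theorem~\ref{thm:comp}}
We first show that spikes of all orders $1,\dots,k$, built from the same vectors, can be hidden simultaneously.

\begin{lemma}\label{lem:hide}
Assume Hypothesis~\ref{hyp} and fix $\delta>0$. Let $\omega$ be a random object that can be sampled in polynomial time. Suppose that it lists subspaces $Q_1,\dots,Q_k\subset\RR^d$ of dimension at most $d/2$ and, for each nonempty $T\subset[k]$, a tensor $\bC_T\in\bigotimes_{l\notin T}Q_l$ (a scalar if $T=[k]$). Suppose also that, with probability $1-o(1)$,
\begin{equation}\label{eq:small}
\|\bC_T\|_{\ell_2}\le d^{|T|/4-\delta}\quad\text{for all }T.
\end{equation}
Given $\omega$, let $\bv_j$ be uniform on the unit sphere of $Q_j^\perp$ and let $\bZ'$ be a standard Gaussian tensor, all independent. Put
$$
\bX_0=\bZ',\qquad\bX_1=\sum_{T\ne\emptyset}\Big(\bigotimes_{j\in T}\bv_j\Big)\otimes\bC_T+\bZ' .
$$
Then $\EE\phi(\omega,\bX_1)-\EE\phi(\omega,\bX_0)\to0$ for every polynomial time test $\phi$.
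\end{lemma}

\begin{proof}
Let $n=\lfloor\sqrt d/2\rfloor$, and take an instance of tensor PCA of order $2k$ with $\gamma=n^{k/2-\delta}$. Clone it into $t=\lceil\log n\rceil$ copies, and let $\bG$ be one of them. By pairing its modes, regard $\bG$ as a tensor of order $k$ over $\RR^{n\times n}$. Let $\bE=\bI_n/\sqrt n$. For every unit vector $\bx$,
$$
\bx\bx^\top=n^{-1/2}\bE+(1-1/n)^{1/2}\bV,
$$
where $\bV$ is a unit element of $\bE^\perp$. For nonempty $T$, form $\bG_T$ by contracting $\bG$ with $\bE$ in the modes outside $T$ and projecting onto $\bE^\perp$ in the modes in $T$. These are orthogonal blocks of $\bG$, so they carry independent standard noise. The mean of $\bG_T$ is zero under $H_0$. Under $H_1$ it is $a_T\bV^{\otimes|T|}$, with the known coefficient
$$
a_T=\gamma\,t^{-1/2}\,n^{-(k-|T|)/2}(1-1/n)^{|T|/2}\ge d^{|T|/4-\delta}
$$
for large $d$.

Sample $\omega$, and suppose that (\ref{eq:small}) holds. Draw independent uniformly random isometries $O_j:\bE^\perp\to Q_j^\perp$, which is possible since $n^2\le d/4$. Define
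$$
\Psi(\bG)=\sum_{T\ne\emptyset}a_T^{-1}\Big(\Big(\bigotimes_{j\in T}O_j\Big)\bG_T\Big)\otimes\bC_T .
$$
The summands lie in mutually orthogonal subspaces and $\|\bC_T\|_{\ell_2}\le a_T$. Hence $\Psi$ is a linear contraction for the Euclidean norms. Add to $\Psi(\bG)$ an independent centered Gaussian tensor with covariance ${\rm Id}-\Psi\Psi^*$. Given $\omega$ and the $O_j$, the result has standard Gaussian noise. It is distributed as $\bX_0$ under $H_0$. Under $H_1$ it is distributed as $\bX_1$, with $\bv_j=O_j\bV$, whatever $\bx$ is. Apply $\phi$ to it, and output $0$ if (\ref{eq:small}) fails.

Repeating this independently for all copies gives $t$ independent bits. Their mean is $\EE\phi(\omega,\bX_i)+o(1)$ under $H_i$. If the two means differed by a constant for infinitely many $d$, then comparing the average of the bits with the midpoint would give a test with vanishing errors for infinitely many $n$. This contradicts Hypothesis~\ref{hyp}.
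\end{proof}

\paragraph{The hard tensor.} Put $\vartheta=d^{-\eps}$ and
$$
b=\max\{\alpha_2,d^{-1/4}\},\qquad\lambda=\vartheta\sqrt d\,b^{2-k},
$$
$$
\beta_1=\min\Big\{\alpha_1,\ \frac{2^{-k}\sqrt{\log d}}{\vartheta\sqrt d\,b}\Big\},\qquad\beta_j=\min\{\alpha_j,b\}\quad(j\ge2).
$$
If $\alpha_2\le d^{-1/4}$, then $b=d^{-1/4}$ and $\beta_1=\alpha_1$ for large $d$. Otherwise $\beta_2=\dots=\beta_k=b=\alpha_2$. In both cases,
\begin{equation}\label{eq:entry}
a:=\lambda\beta_1\cdots\beta_k=\min\big\{2^{-k}\sqrt{\log d},\ \vartheta\pc\big\}.
\end{equation}
Since $\beta_1\le b$, we also have
\begin{equation}\label{eq:beta1}
\vartheta\sqrt d\,\beta_1b\le2^{-k}\sqrt{\log d},\qquad\vartheta\sqrt d\,\beta_1\le\vartheta^{1/2}(d\log d)^{1/4}.
\end{equation}

Let $N=\lfloor d/4\rfloor$ and $J={\rm span}(\be_1,\dots,\be_N)$. Let $\bw_1,\dots,\bw_k$ be uniform on the unit sphere of $J^\perp$ and let $I$ be uniform on $[N]$, all independent. Set $\bu_1=\bw_1$, $\bu_j=\beta_j\be_1+\bw_j$ for $j\ge2$, and
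$$
\bA=\lambda\,(\beta_1\be_I+\bu_1)\otimes\bu_2\otimes\cdots\otimes\bu_k .
$$
Every factor has norm at least one, and $\max_j\|\bw_j\|_{\ell_\infty}\le3\sqrt{(\log d)/d}$ with probability $1-o(1)$. On that event $\bA\in\calA(\balpha)$. If $\alpha_2\le d^{-1/4}$, then $\lambda=d^{k/4-\eps}$ and $\lambda\le\|\bA\|\le2\lambda$.

For $i\in[N]$ we have $A(i,1,\dots,1)=a\mathbf 1(i=I)$. Let $\hat I(\bY)$ maximize $\hat A(i,1,\dots,1)$ over $i\in[N]$. An error smaller than $a/2$ implies $\hat I=I$. By (\ref{eq:entry}), it suffices to prove
\begin{equation}\label{eq:goal}
\PP\big(\hat I(\bY)=I\big)\to0 .
\end{equation}

\paragraph{Revealing the detectable part.} We explore $\bY^0=\lambda\,\bu_1\otimes\cdots\otimes\bu_k+\bZ$, which does not involve $I$. For each mode we maintain subspaces $Q_j\subset\RR^d$ and $F_j\subset\bigotimes_{l\ne j}Q_l$, starting from $Q_j=J$ and $F_j=\{0\}$. At any stage, write
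$$
\bmm_j=\bP_{Q_j}\bu_j,\qquad\bu_j-\bmm_j=\ell_j\bv_j,\qquad\bh_j=\bigotimes_{l\ne j}\bmm_l,\qquad\eta_j=\|\bP_{F_j^\perp}\bh_j\|_{\ell_2},
$$
where $\bv_j$ is a unit vector and $0<\ell_j\le1$ almost surely.

In one round we do the following, simultaneously for all $j$ with $\eta_j>0$. Put $\bff_j=\bP_{F_j^\perp}\bh_j/\eta_j$ and query $\bY^0$ on the subspace $Q_j^\perp\otimes\bff_j$. The answer is
\begin{equation}\label{eq:query}
\by_j=\bP_{Q_j^\perp}\calM_j(\bY^0)\bff_j=\lambda\eta_j\ell_j\bv_j+\bg_j,\qquad\bg_j=\bP_{Q_j^\perp}\calM_j(\bZ)\bff_j .
\end{equation}
Record $\by_j$ and $\langle\bu_j,\by_j\rangle$. Then add $\by_j$ to $Q_j$ and $\bff_j$ to $F_j$. We run $t_0=\lceil1/\eps\rceil$ rounds, so $\dim Q_j\le d/2$ throughout. The record determines $Q_j$, $F_j$, $\bmm_j$ and, since $\|\bu_j\|_{\ell_2}$ is deterministic, also $\ell_j$.

The queried subspaces are mutually orthogonal. Indeed, two queries in the same mode have orthogonal tensors $\bff_j$. A query in mode $j$ has its mode-$j$ fibers in the current $Q_j^\perp$, while an earlier or simultaneous query in another mode has them in $Q_j$. Let $\calQ$ be the sum of the subspaces queried so far. We claim that after each round:
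\begin{quote}
$(*)$ Given the record, $\bv_1,\dots,\bv_k$ and $\bP_{\calQ^\perp}\bZ$ are independent, $\bv_j$ is uniform on the unit sphere of $Q_j^\perp$, and $\bP_{\calQ^\perp}\bZ$ is standard Gaussian in $\calQ^\perp$.
\end{quote}
This holds at the start. Suppose it holds before a round. Then the $\bg_j$ in (\ref{eq:query}) are independent standard Gaussian vectors in $Q_j^\perp$, independent of the $\bv_l$ and of the noise left unqueried. The likelihood of $\by_j$ depends on $\bv_j$ only through $\langle\bv_j,\by_j\rangle$, which the new record determines. So the component of $\bv_j$ orthogonal to $\by_j$ keeps a uniform direction, independently across modes. This proves $(*)$.

\paragraph{Decay of the unrevealed fibers.} Use a superscript $(t)$ for values after $t$ rounds, and set $\bmm_j^{(-1)}=0$. Let $\Delta_t=\max_j\|\bmm_j^{(t)}-\bmm_j^{(t-1)}\|_{\ell_2}$, so that $\Delta_0\le b$. By construction, $\bh_j^{(t-1)}\in F_j^{(t)}$. As long as all $\|\bmm_l\|_{\ell_2}\le2b$, it follows that
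\begin{equation}\label{eq:eta}
\lambda\eta_j^{(t)}\le\lambda\big\|\bh_j^{(t)}-\bh_j^{(t-1)}\big\|_{\ell_2}\le\lambda k(2b)^{k-2}\Delta_t\le C\vartheta\sqrt d\,\Delta_t .
\end{equation}

With probability $1-o(1)$, in every query $|\langle\bv_j,\bg_j\rangle|\le\sqrt{\log d}$ and the part of $\bg_j$ orthogonal to $\bv_j$ has norm at least $\sqrt d/2$. A query moves $\bmm_j$ by $\ell_j|\langle\bv_j,\by_j\rangle|/\|\by_j\|_{\ell_2}$. Hence
$$
\Delta_{t+1}\le C\vartheta\Delta_t+2\sqrt{(\log d)/d}.
$$
By induction, $\Delta_t\le(C\vartheta)^tb+4\sqrt{(\log d)/d}$ for large $d$. Since $b\ge d^{-1/4}$, the sum $\Delta_1+\dots+\Delta_t$ stays below $b$, which justifies the bound on $\bmm_l$ used in (\ref{eq:eta}). Moreover $\Delta_{t_0}\le d^{-1/4}$. At the end of the exploration, with probability $1-o(1)$,
\begin{equation}\label{eq:end}
\|\bmm_j\|_{\ell_2}\le2b\quad\text{and}\quad\lambda\eta_j\le C\vartheta d^{1/4}\qquad\text{for all }j.
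\end{equation}
From now on, all quantities take their final values.

\paragraph{Decomposing the data.} Let
$$
K=\calQ+\bigotimes_jQ_j=\Big(\bigotimes_jQ_j\Big)\oplus\bigoplus_j\big(Q_j^\perp\otimes F_j\big),
$$
and let $K'$ be the orthogonal complement of $\calQ$ in $K$. Since $Q_j^\perp\otimes F_j\subset\calQ$, we have $K'\subset\bigotimes_jQ_j$. At every stage $\bmm_1\perp J$ and $Q_1^\perp\perp J$, so all tensors in $\calQ$ have their mode-$1$ fibers in $J^\perp$. Therefore $\bY-\bY^0\perp\calQ$, and the mutually orthogonal tensors
$$
\bS_i=\lambda\beta_1\,\be_i\otimes\bmm_2\otimes\cdots\otimes\bmm_k,\qquad i\in[N],
$$
lie in $K'$. We obtain
\begin{equation}\label{eq:K}
\bP_K\bY=\bP_\calQ\bY^0+\lambda\bP_{K'}(\bmm_1\otimes\cdots\otimes\bmm_k)+\bS_I+\bP_{K'}\bZ .
\end{equation}
The first two terms are determined by the record.

Put $\widetilde\bmm_1=\bmm_1+\beta_1\be_I$ and $\widetilde\bmm_l=\bmm_l$ for $l\ge2$. Expanding $\bA=\lambda\bigotimes_j(\widetilde\bmm_j+\ell_j\bv_j)$ gives
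$$
\bP_{K^\perp}\bA=\sum_{T\ne\emptyset}\Big(\bigotimes_{j\in T}\bv_j\Big)\otimes\bC_T,
$$
where
$$
\bC_{\{j\}}=\lambda\ell_j\,\bP_{F_j^\perp}\bigotimes_{l\ne j}\widetilde\bmm_l,\qquad
\bC_T=\lambda\prod_{j\in T}\ell_j\bigotimes_{l\notin T}\widetilde\bmm_l\quad(|T|\ge2).
$$
On the event (\ref{eq:end}), using $b\ge d^{-1/4}$ and (\ref{eq:beta1}),
\begin{align*}
\|\bC_T\|_{\ell_2}&\le\lambda(3b)^{k-|T|}\le C\vartheta\sqrt d\,b^{2-|T|}\le C\vartheta d^{|T|/4}\qquad(|T|\ge2),\\
\|\bC_{\{j\}}\|_{\ell_2}&\le\lambda\eta_j+\lambda\beta_1(2b)^{k-2}\le C\vartheta^{1/2}(d\log d)^{1/4}.
\end{align*}
Thus (\ref{eq:small}) holds with $\delta=\eps/3$.

\paragraph{Conclusion.} Let $\omega$ consist of $I$, the record, $\bP_K\bY$, and the resulting $Q_j$ and $\bC_T$. It can be sampled in polynomial time, by running the whole experiment and discarding everything else. By $(*)$ and (\ref{eq:K}), given $\omega$, the vectors $\bv_j$ are still independent and uniform, and $\bP_{K^\perp}\bZ$ is still independent standard noise. In the notation of Lemma~\ref{lem:hide}, $(\omega,\bY)$ therefore has the same law as $(\omega,\bP_K\bY+\bP_{K^\perp}\bX_1)$. Consider the polynomial time test
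$$
\phi(\omega,\bX)=\mathbf 1\big(\hat I(\bP_K\bY+\bP_{K^\perp}\bX)=I\big).
$$
The probability in (\ref{eq:goal}) equals $\EE\phi(\omega,\bX_1)$.

With $\bX_0$ in place of $\bX_1$, condition on the record, which is independent of $I$. By (\ref{eq:K}), the input of $\hat I$ depends on $I$ only through $\bS_I+\bP_{K'}\bZ$. The task is then to find which of $N$ independent standard normal coordinates has been shifted. By (\ref{eq:beta1}) and (\ref{eq:end}), the shift is
$$
\|\bS_I\|_{\ell_2}\le\lambda\beta_1(2b)^{k-1}\le\tfrac12\sqrt{\log d}.
$$
The optimal rule picks the largest coordinate. It succeeds with probability $o(1)$, because the maximum of the unshifted coordinates is $(1+o_p(1))\sqrt{2\log d}$. So $\EE\phi(\omega,\bX_0)\to0$, and Lemma~\ref{lem:hide} yields (\ref{eq:goal}).\qed

\subsection{Proof of Corollary~\ref{cor:rank}}
Put $\alpha=\mu\sqrt{r/d}$. The upper bounds follow from Theorem~\ref{thm:stat} with all $\alpha_j=\alpha$, and from Theorem~\ref{thm:hosvd} with $s=k$ and all $\alpha_j=\max\{\alpha,\sqrt{(\log d)/d}\}$.

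For the lower bounds, apply Theorem~\ref{thm:stat}, or Theorem~\ref{thm:comp} with $\eps/2$, with all $\alpha_j=\alpha/2$. This gives a hard rank one tensor $\bA$ with unit factors $\bu_j$. It remains to raise its rank. Split $[d]$ into $r$ blocks of size at least $d/(2r)$. The span of their indicators contains orthonormal vectors $\bu_{j,2},\dots,\bu_{j,r}$ orthogonal to $\bu_j$. For $\tau>0$, the tensor $\bA+\tau\sum_{l=2}^r\bigotimes_j\bu_{j,l}$ has all ranks equal to $r$. Its squared row norms are at most $\alpha^2/4+2r/d\le\alpha^2$. As $\tau\to0$, it converges to $\bA$ and the law of the data converges in total variation. The lower bounds therefore carry over, with an arbitrarily small loss in the constants.\qed

\subsection{Proof of Theorem~\ref{thm:vec}}
(i) Take independent copies $\bY'$ and $\bY''$ with mean $\bA$ and noise variance $2$. Let $\bS_i=\lambda u_1(i)\,\bu_2\otimes\cdots\otimes\bu_k$, and let $\hat\bS_i$ be the rank one HOSVD estimate of the $i$-th mode-$1$ slice of $\bY'$. By Lemma~\ref{lem:op}, $\|\hat\bS_i-\bS_i\|\le\tau:=Cd^{(k-1)/4}$ for all $i$, with probability at least $1-Cde^{-d}$.

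If all $\|\hat\bS_i\|<3\tau$, output zero. In this case $\|\bu_1\|_{\ell_\infty}\le4\tau/\lambda$. Otherwise choose $i$ with $\|\hat\bS_i\|\ge3\tau$, and let $\bR=\hat\bS_i/\|\hat\bS_i\|$. This is a unit rank one tensor, so
$$
|\langle\bR,\bu_2\otimes\cdots\otimes\bu_k\rangle|\ge\frac{\|\hat\bS_i\|-\tau}{\|\hat\bS_i\|+\tau}\ge\frac12 .
$$
Then $\by=\calM_1(\bY'')\bR=\lambda'\bu_1+\bg$ with $|\lambda'|\ge\lambda/2$, and $\|\bg\|_{\ell_2}\le C\sqrt d$ with probability at least $1-e^{-d}$. The output $\by/\|\by\|_{\ell_2}$ has loss at most $2\|\bg\|_{\ell_2}/|\lambda'|\le Cd^{(k-1)/4}/\lambda$.

(ii) Let $\beta=\min\{1,d^{(k-1)/4-\eps}/\lambda\}$ and let $\zeta$ be uniform on $\{0,1\}$. Apply Lemma~\ref{lem:hide} with $\delta=\eps$, with $\omega$ containing $\zeta$, and with $Q_j={\rm span}(\be_1)$. Take $\bC_{[k]}=\lambda\sqrt{1-\zeta\beta^2}$, $\bC_{\{2,\dots,k\}}=\zeta\lambda\beta\be_1$, and all other $\bC_T=0$. Then $\bX_1$ follows the rank one model with singular value $\lambda$ and $u_1(1)=\zeta\beta$. Guess $\zeta$ by $\mathbf 1(|\hat u(1)|\ge\beta/2)$. On $\bX_0$ this guess is correct with probability $1/2$, so on $\bX_1$ it is correct with probability $1/2+o(1)$. A wrong guess implies $L(\hat\bu)\ge\beta/2$.\qed

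\begin{thebibliography}{99}
\bibitem[Agterberg and Zhang(2022)]{AZ22} J. Agterberg and A. Zhang. Estimating higher-order mixed memberships via the $\ell_{2,\infty}$ tensor perturbation bound. \emph{arXiv:2212.08642}, 2022.
\bibitem[Agterberg and Zhang(2024)]{AZ24} J. Agterberg and A. Zhang. Statistical inference for low-rank tensors: heteroskedasticity, subgaussianity, and applications. \emph{arXiv:2410.06381}, 2024.
\bibitem[Bolthausen(2014)]{Bol} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Communications in Mathematical Physics}, 325:333--366, 2014.
\bibitem[Brennan and Bresler(2020)]{BB} M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. In \emph{COLT}, 2020.
\bibitem[Brennan et~al.(2018)]{BBH} M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In \emph{COLT}, 2018.
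\bibitem[De~Lathauwer et~al.(2000)]{DDV} L. De~Lathauwer, B. De~Moor, and J. Vandewalle. A multilinear singular value decomposition. \emph{SIAM Journal on Matrix Analysis and Applications}, 21:1253--1278, 2000.
\bibitem[Gross(1975)]{Gro} L. Gross. Logarithmic Sobolev inequalities. \emph{American Journal of Mathematics}, 97:1061--1083, 1975.
\bibitem[Hopkins et~al.(2016)]{HSSS} S. Hopkins, T. Schramm, J. Shi, and D. Steurer. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. In \emph{STOC}, 2016.
\bibitem[Hopkins et~al.(2017)]{HKP} S. Hopkins, P. Kothari, A. Potechin, P. Raghavendra, T. Schramm, and D. Steurer. The power of sum-of-squares for detecting hidden structures. In \emph{FOCS}, 2017.
\bibitem[Kunisky et~al.(2019)]{KWB} D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. \emph{arXiv:1907.11636}, 2019.
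\bibitem[Lelarge and Miolane(2019)]{LM} M. Lelarge and L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. \emph{Probability Theory and Related Fields}, 173:859--929, 2019.
\bibitem[Paul(2007)]{Paul} D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statistica Sinica}, 17:1617--1642, 2007.
\bibitem[Perry et~al.(2020)]{PWB} A. Perry, A. Wein, and A. Bandeira. Statistical limits of spiked tensor models. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 56:230--264, 2020.
\bibitem[Richard and Montanari(2014)]{RM} E. Richard and A. Montanari. A statistical model for tensor PCA. In \emph{Advances in Neural Information Processing Systems}, 2014.
\bibitem[Tomioka and Suzuki(2014)]{TS} R. Tomioka and T. Suzuki. Spectral norm of random tensors. \emph{arXiv:1407.1870}, 2014.
\bibitem[Tsybakov(2009)]{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
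\bibitem[Vershynin(2018)]{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Xia and Zhou(2019)]{XZ} D. Xia and F. Zhou. The sup-norm perturbation of HOSVD and low rank tensor denoising. \emph{Journal of Machine Learning Research}, 20, 2019. arXiv:1707.01207.
\bibitem[Xia et~al.(2022)]{XZZ} D. Xia, A. Zhang, and Y. Zhou. Inference for low-rank tensors---no need to debias. \emph{Annals of Statistics}, 50:1220--1245, 2022.
\bibitem[Yan and Levin(2024)]{YL} H. Yan and K. Levin. Coherence-free entrywise estimation of eigenvectors in low-rank signal-plus-noise matrix models. \emph{arXiv:2410.24195}, 2024.
\bibitem[Yatracos(1985)]{Yat} Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13:768--774, 1985.
\bibitem[Zhang and Xia(2018)]{ZX} A. Zhang and D. Xia. Tensor SVD: statistical and computational limits. \emph{IEEE Transactions on Information Theory}, 64:7311--7338, 2018.
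\bibitem[Zheng and Tomioka(2015)]{ZT} Q. Zheng and R. Tomioka. Interpolating convex and non-convex tensor decompositions via the subspace norm. In \emph{Advances in Neural Information Processing Systems}, 2015.
\bibitem[Zhu(2019)]{Zhu} Y. Zhu. How well can we learn large factor models without assuming strong factors? \emph{arXiv:1910.10382}, 2019.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:op}}
As in \cite{ZT} and \cite{XZ}, we work with the centered Gram matrix. Fix a mode $j$, and put $\bM=\calM_j(\bA)$, $\bG=\calM_j(\bZ)$ and $N=d^{s-1}\ge d$. Let $\bH\in\RR^{N\times r_j}$ have orthonormal columns whose span contains the rows of $\bM$, and let $\bV=(\bM+\bG)\bH$. Then
$$
(\bM+\bG)(\bM+\bG)^\top-(N-r_j)\bI=\bV\bV^\top+\bE,\qquad\bE=\bG(\bI-\bH\bH^\top)\bG^\top-(N-r_j)\bI .
$$
By (F2), $\|\bE\|\le C\sqrt{dN}$ and $\|\bG\bH\|\le C\sqrt d$. Since $\bV$ has rank at most $r_j$, all eigenvalues of $\bV\bV^\top+\bE$ after the first $r_j$ are at most $\|\bE\|$. Hence $\|(\bI-\hat\bP_j)\bV\|^2\le2\|\bE\|$, and
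$$
\|(\bI-\hat\bP_j)\bM\|=\|(\bI-\hat\bP_j)\bM\bH\|\le\sqrt{2\|\bE\|}+\|\bG\bH\|\le Cd^{s/4}.
$$
The operator norm of a tensor is at most that of any unfolding, and projections do not increase it. Telescoping over the modes and using (F1),
$$
\|\hat\bA-\bA\|\le\|\bZ\|+\sum_{j=1}^s\|(\bI-\hat\bP_j)\calM_j(\bA)\|\le Cd^{s/4}.
$$
This proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:overlap}}
The proof combines a second moment computation (see \cite{PWB}) with a cavity step (see \cite{LM}). Let $\bxi=(\bxi_1,\dots,\bxi_k)$, and let $\bxi'$ be a draw from its posterior, independent of $\bxi$ given $\bY$. Put
$$
\zeta_j=\langle\bxi_j,\bxi_j'\rangle/N,\qquad q_j=\langle\bu_j,\bu_j'\rangle=\beta_j^2+(1-\beta_j^2)\zeta_j .
$$
The quantity to be bounded is $\EE\,q_2\cdots q_k$.

\paragraph{Size of the overlaps.} Let $\pi$ be the prior of $\bxi$, and let $\EE_0$ denote expectation when $\bY$ is pure noise. Let $\Lambda_{\bxi}$ be the likelihood ratio of the signal indexed by $\bxi$ against pure noise. For a set $B$ of pairs, put
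$$
\Lambda=\sum_{\bxi}\pi(\bxi)\Lambda_{\bxi},\qquad
\Lambda_B=\sum_{(\bxi,\bxi')\in B}\pi(\bxi)\pi(\bxi')\Lambda_{\bxi}\Lambda_{\bxi'}\le\Lambda^2 .
$$
Then
$$
\PP\big((\bxi,\bxi')\in B\big)=\EE_0\frac{\Lambda_B}{\Lambda}\le\EE_0\sqrt{\Lambda_B}\le\big(\EE_0\Lambda_B\big)^{1/2}
=\Big(\EE_{\pi\otimes\pi}\big[\mathbf 1_B\,e^{\lambda^2q_1\cdots q_k}\big]\Big)^{1/2}.
$$
Since $|q_l|\le1$, $\beta_1\le\beta_2=\alpha_2$ and $\lambda^2\le N/8$,
$$
\lambda^2q_1\cdots q_k\le\frac N{16}(q_1^2+q_2^2)\le\frac N8\big(2\alpha_2^4+\zeta_1^2+\zeta_2^2\big).
$$
Under $\pi\otimes\pi$, the $\zeta_l$ are independent averages of $N$ random signs, so $\EE_{\pi\otimes\pi}e^{N\zeta_l^2/4}\le\sqrt2$. Take $B=\{|\zeta_j|\ge t\}$ and use $\mathbf 1_B\le e^{N(\zeta_j^2-t^2)/8}$. This gives
$$
\PP(|\zeta_j|\ge t)\le2\exp\big(-N(t^2-2\alpha_2^4)/16\big).
$$
Integrating the tail,
\begin{equation}\label{eq:mom}
\big(\EE|q_j|^k\big)^{1/k}\le C\big(\beta_j^2+\alpha_2^2+d^{-1/2}\big),\qquad j\in[k].
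\end{equation}
If $\alpha_2\ge d^{-1/4}$, the right side is at most $C\alpha_j^2$ for $j\ge2$, and H\"older's inequality proves the lemma.

\paragraph{The case $k=2$.} Here the term $d^{-1/2}$ in (\ref{eq:mom}) may be too large, and we need cancellation in $\EE q_2$. Consider one of the last $N$ columns of $\bY$. It equals $\by=\sqrt{\kappa'}\,\xi\,\bu_1+\bg$, where $\kappa'=\kappa(1-\beta_2^2)$ and $\xi$ is the corresponding sign in $\bxi_2$. Let $\EE_*$ denote the average over $\bu_1$, and over an independent copy $\bu_1'$, under the posterior given the other columns. Given those columns, the density of $\by$ with respect to the standard Gaussian law is $e^{-\kappa'/2}\EE_*\cosh(\sqrt{\kappa'}\langle\by,\bu_1\rangle)$, and
$$
\EE[\xi\mid\bY]=\frac{\EE_*\sinh(\sqrt{\kappa'}\langle\by,\bu_1\rangle)}{\EE_*\cosh(\sqrt{\kappa'}\langle\by,\bu_1\rangle)} .
$$
Using $\cosh\ge1$ and computing the Gaussian integral, we get
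$$
\EE\big(\EE[\xi\mid\bY]\big)^2\le e^{\kappa'/2}\,\EE\,\EE_*\sinh\big(\kappa'\langle\bu_1,\bu_1'\rangle\big).
$$

For each integer $p\ge1$, Jensen's inequality gives
$$
0\le\EE\,\EE_*\langle\bu_1,\bu_1'\rangle^p=\EE\|\EE_*\bu_1^{\otimes p}\|_{\ell_2}^2\le\EE\big\|\EE[\bu_1^{\otimes p}\mid\bY]\big\|_{\ell_2}^2=\EE q_1^p .
$$
Expand $\sinh$ in its power series and use $\sinh x\le x+x^2$ for $|x|\le1$. Averaging over the $N$ columns,
$$
\EE q_2\le\alpha_2^2+e^{\kappa/2}\,\EE\sinh(\kappa q_1)\le\alpha_2^2+2\kappa\big(\EE q_1+\EE q_1^2\big).
$$
The same argument applied to rows gives $\EE q_1\le\alpha_2^2+2\kappa(\EE q_2+\EE q_2^2)$. By (\ref{eq:mom}), $\EE q_j^2\le C(\alpha_2^4+1/d)\le C\alpha_2^2$. Adding the two inequalities and using $2\kappa\le1/4$, we obtain $\EE q_1+\EE q_2\le C\alpha_2^2$. Since $\EE q_1\ge0$, the lemma follows.\qed

\end{document}
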